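# A SHORT PROOF THAT NONLINEAR MAPS WITH MULTISCALE DECAY PRESERVE TREE SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf F$ be a map between arrays of wavelet coefficients in $d$ variables that is Lipschitz on bounded subsets of $\ell_2$ and whose action decays across scales with exponent $\gamma>d/2$. Cohen, Dahmen, and DeVore showed that $\mathbf F$ preserves the tree approximation classes $\mathcal A^s$ for $0<s<\gamma/d-1/2$. Using also a localized Lipschitz estimate, they showed that it preserves the weak tree spaces ${}_t\ell^w_\tau$ for $d/\gamma<\tau<2$. In both cases the significant coefficients of $\mathbf F(\mathbf u)$ can be predicted from $\mathbf u$. We derive both results, with the same estimates and ranges, from one prediction rule and two short lemmas. The argument needs neither expanded trees nor a hierarchy of near best trees, and it shows that the localized Lipschitz hypothesis can be dropped.

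**Key words.** nonlinear mappings, wavelets, tree approximation, thresholding, prediction of significant coefficients

**AMS subject classifications.** 41A25, 41A46, 46A45, 47H30, 65T60

## 1. Introduction

The subject of this note is the prediction of the significant wavelet coefficients of a nonlinear expression $\mathcal F(u)$ from those of $u$. The task arises at every step of an adaptive wavelet scheme for a nonlinear variational problem; see [4], [8]. There one first selects a tree of indices outside which the coefficients are negligible, and then computes the coefficients on that tree. The second step is treated in [6], [1], and a different way of evaluating residuals, for first order least squares systems, is developed in [9]. We deal only with the first step.

The underlying question is whether a sparse input array $\mathbf u$ produces an equally sparse output array $\mathbf F(\mathbf u)$. Cohen, Dahmen, and DeVore answered it for two notions of tree sparsity [3, Theorems 3.2 and 3.3], under a Lipschitz assumption and a decay assumption on $\mathbf F$. Theirs is the closest earlier work, and we know of no other proof of these theorems in their general form. For the class $\mathcal A^s$, they compute near best trees for a whole sequence of tolerances, expand each tree, and refine the layers between consecutive trees to different depths. For the space ${}_t\ell^w_\tau$, they use a second construction. Its analysis rests on the bounded overlap of the outer leaves of an expanded tree and on a localized Lipschitz estimate.

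We obtain both theorems, in the full ranges $0<s<\gamma/d-1/2$ and $d/\gamma<\tau<2$, from a single construction. Two observations make this possible. First, the size of a coefficient can determine the depth of refinement in the $\mathcal A^s$ case as well, so that one near best tree suffices. Second, to estimate the output below an index $\lambda$, one may compare $\mathbf u$ with a vector *that depends on $\lambda$*, obtained by erasing the coefficients near $\lambda$ at its own and finer scales. This removes the tree expansion and the overlap argument, and requires only the global Lipschitz estimate.

Several ingredients come from [3]. Our prediction rule uses the influence sets of its section 3.4, the geometric summation over a subtree occurs in its proof of Theorem 3.3, and our choice of threshold is a variant of the stopping rule in its Algorithm EV2. No result of [3] is used without proof. We do not revisit the verification of the assumptions for particular nonlinearities, for which see [3, sections 4 and 5].

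We proceed as follows. Section 2 fixes the setting. Section 3 contains the two lemmas and the proofs of both main results. The trees built there are simpler than those of [3], so we check in section 4 that the estimates also hold for the original trees. Nothing in section 3 depends on section 4.

## 2. Problem formulation

### 2.1. Wavelet indices

Only the standard geometry of a compactly supported wavelet basis on a bounded domain in $\mathbb R^d$ will matter. The index set is $\mathcal J=\mathcal J_\phi\cup\mathcal J_\psi$, and each index $\lambda$ has a level $|\lambda|$ and a nonempty support $S_\lambda$. The finite set $\mathcal J_\phi$ forms the coarsest level, and each $\lambda\in\mathcal J_\psi$ has one parent, of level $|\lambda|-1$. The supports have three properties:

- $\operatorname{diam}S_\lambda\le C_02^{-|\lambda|}$;
- $S_\lambda$ is contained in the support of the parent of $\lambda$;
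- a ball of radius $2^{-j}$ meets a uniformly bounded number of the $S_\lambda$ with $|\lambda|=j$.

We write $\lambda\sim\mu$ when $S_\lambda\cap S_\mu\ne\emptyset$. This relation persists when either index is replaced by one of its ancestors. Covering $S_\mu$ by balls of radius $2^{-|\mu|-k}$ gives

$$
\#\{\lambda:\ \lambda\sim\mu,\ |\lambda|=|\mu|+k\}\lesssim 2^{dk},\qquad k\ge0. \tag{2.1}
$$

In particular, (2.1) bounds the number of descendants of $\mu$ lying $k$ levels below it.

Let $\Gamma_\lambda$ consist of $\lambda$ and all its descendants, and put $\Gamma_B:=\bigcup_{\lambda\in B}\Gamma_\lambda$. A *tree* is a possibly empty subset of $\mathcal J$ that contains the ancestors of its elements. For a finite tree $\mathcal T\supset\mathcal J_\phi$, the set $\mathcal L$ of *outer leaves* consists of the indices outside $\mathcal T$ whose parent is in $\mathcal T$. It satisfies

$$
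\mathcal L\subset\mathcal J_\psi,\qquad \mathcal J\setminus\mathcal T=\Gamma_{\mathcal L},\qquad \#\mathcal L\lesssim\#\mathcal T. \tag{2.2}
$$

### 2.2. Two measures of tree sparsity

We denote the norm of $\ell_2=\ell_2(\mathcal J)$ by $\|\cdot\|$. The *restriction* $\mathbf u|_A$ agrees with $\mathbf u$ on $A$ and vanishes elsewhere. The space $\ell^w_\tau$ is defined by finiteness of

$$
\|\mathbf u\|_{\ell^w_\tau}^\tau:=\sup_{\eta>0}\eta^\tau\,\#\{\lambda:|u_\lambda|>\eta\},
$$

a quantity that is unchanged if $|u_\lambda|>\eta$ is replaced by $|u_\lambda|\ge\eta$.

The first measure is the rate of best tree approximation. Let $\sigma_N(\mathbf u)$ be the infimum of $\|\mathbf u-\mathbf u|_\Lambda\|$ over trees with $\#\Lambda\le N$. The class $\mathcal A^s$ has the quasi norm

$$
\|\mathbf u\|_{\mathcal A^s}:=\sup_{N=0,1,\dots}(N+1)^s\sigma_N(\mathbf u),
$$

which equals the supremum of $N^s\sigma_N(\mathbf u)$ over real $N>0$. We recall the classical embedding (cf. [7])

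$$
\|\mathbf u\|_{\ell^w_\tau}^\tau\le2\|\mathbf u\|_{\mathcal A^s}^\tau,\qquad \frac1\tau=s+\frac12. \tag{2.3}
$$

Indeed, if $m\ge1$ entries exceed $\eta$ in modulus, then $\eta(m/2)^{1/2}\le\sigma_{\lfloor m/2\rfloor}(\mathbf u)\le(m/2)^{-s}\|\mathbf u\|_{\mathcal A^s}$. From now on $s$ and $\tau$ are related as in (2.3).

A *near best tree* $\mathcal T(\varepsilon,\mathbf u)$ is a finite tree that approximates $\mathbf u$ with error at most $\varepsilon$ and has at most $C$ times as many elements as any tree with error at most $c\varepsilon$. Here $c,C>0$ are fixed. A smallest tree with error at most $\varepsilon$ is an example, and [2] gives fast algorithms for finitely supported $\mathbf u$. Since $\sigma_N(\mathbf u)<c\varepsilon$ for $N=\lfloor(\|\mathbf u\|_{\mathcal A^s}/(c\varepsilon))^{1/s}\rfloor$, we have

$$
\#\mathcal T(\varepsilon,\mathbf u)\lesssim\|\mathbf u\|_{\mathcal A^s}^{1/s}\varepsilon^{-1/s}. \tag{2.4}
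$$

The second measure uses the *local residuals* $\tilde u_\lambda:=\|\mathbf u|_{\Gamma_\lambda}\|\ge|u_\lambda|$. The space ${}_t\ell^w_\tau$ consists of the $\mathbf u\in\ell_2$ for which $\|\mathbf u\|_{{}_t\ell^w_\tau}:=\|\tilde{\mathbf u}\|_{\ell^w_\tau}$ is finite. For every $\mathbf u\in\ell_2$, the residuals do not increase from parent to child, and they tend to zero uniformly as $|\lambda|\to\infty$. Hence $\mathcal T_\eta(\mathbf u):=\{\lambda:\tilde u_\lambda>\eta\}$ is a finite tree for each $\eta>0$, and

$$
\#\mathcal T_\eta(\mathbf u)\le\|\mathbf u\|_{{}_t\ell^w_\tau}^\tau\eta^{-\tau}. \tag{2.5}
$$

## 3. Preservation of sparsity

### 3.1. Assumptions and a basic estimate

Fix $\gamma>d/2$ and define

$$
(M\mathbf v)_\lambda:=\sup_{\mu\sim\lambda}2^{-\gamma(|\lambda|-|\mu|)}|v_\mu|\in[0,\infty].
$$

We make the following assumptions on $\mathbf F:\ell_2\to\ell_2$, in which $C(\cdot)$ is a positive nondecreasing function.

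*Assumption* 1. For all $\mathbf u,\mathbf v\in\ell_2$,

$$
\|\mathbf F(\mathbf u)-\mathbf F(\mathbf v)\|\le C(\max\{\|\mathbf u\|,\|\mathbf v\|\})\,\|\mathbf u-\mathbf v\|. \tag{3.1}
$$

*Assumption* 2. For all finitely supported $\mathbf v$ and all $\lambda\in\mathcal J_\psi$,

$$
|\mathbf F(\mathbf v)_\lambda|\le C(\|\mathbf v\|)\,(M\mathbf v)_\lambda. \tag{3.2}
$$

These are conditions (3.1) and (3.3) of [3]. The localized Lipschitz condition [3, (3.2)] is not assumed.

We regard the basis, the map $\mathbf F$, and the near best constants as fixed. The constants in $\lesssim$ then depend only on an upper bound for $\|\mathbf u\|$, and on $s$ or $\tau$ where these occur. For instance, (3.1) with $\mathbf v=0$ gives $\|\mathbf F(\mathbf u)\|\lesssim1$. Note that $0<s<\frac{2\gamma-d}{2d}$ is equivalent to $d/\gamma<\tau<2$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. If $\mathbf v$ is any restriction of $\mathbf u\in\ell_2$ and $B\subset\mathcal J_\psi$, then*

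$$
\|\mathbf F(\mathbf u)|_{\Gamma_B}\|\lesssim\|\mathbf u-\mathbf v\|+\|(M\mathbf v)|_B\|. \tag{3.3}
$$

*Proof.* Estimate (3.2) holds for $\mathbf v$ even if its support is infinite. To see this, apply it to the finite restrictions of $\mathbf v$, for which the right side is no larger, and pass to the limit by (3.1).

If $\nu\in\Gamma_\lambda$ and $|\nu|=|\lambda|+k$, then $\mu\sim\nu$ implies $\mu\sim\lambda$, so that $(M\mathbf v)_\nu\le2^{-\gamma k}(M\mathbf v)_\lambda$. By (3.2) and (2.1), each $\lambda\in B$ therefore satisfies

$$
\|\mathbf F(\mathbf v)|_{\Gamma_\lambda}\|^2\lesssim\sum_{k\ge0}2^{(d-2\gamma)k}(M\mathbf v)_\lambda^2\lesssim(M\mathbf v)_\lambda^2.
$$

Sum over $\lambda\in B$ and use (3.1) to replace $\mathbf F(\mathbf v)$ by $\mathbf F(\mathbf u)$. ∎

### 3.2. The prediction tree

Fix $\mathbf u\in\ell_2$ and $\eta>0$. We say that $\mu$ *influences* $\lambda$ if $\mu\sim\lambda$ and

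$$
|\lambda|\le|\mu|\qquad\text{or}\qquad|u_\mu|\ge2^{\gamma(|\lambda|-|\mu|)}\eta. \tag{3.4}
$$

For a finite tree $\Lambda$, let $\mathcal P(\Lambda,\eta)$ consist of $\mathcal J_\phi$ and all indices influenced by some $\mu\in\Lambda$. Directly from the definition,

$$
(M(\mathbf u|_\Lambda))_\lambda\le\eta\qquad\text{for }\lambda\notin\mathcal P(\Lambda,\eta). \tag{3.5}
$$

**Lemma 3.2.** *The set $\mathcal P(\Lambda,\eta)$ is a tree, and for every $\tau>d/\gamma$,*

$$
\#\mathcal P(\Lambda,\eta)\lesssim\#\mathcal J_\phi+\#\Lambda+\|\mathbf u|_\Lambda\|_{\ell^w_\tau}^\tau\eta^{-\tau}. \tag{3.6}
$$

*Proof.* An index that influences $\lambda$ also influences its parent, so the set is a tree.

Let $\mu\in\Lambda$ influence $\lambda$, and put $k=|\lambda|-|\mu|$. If $k\le0$, then $\lambda\sim\mu'$ for some $\mu'\in\Lambda$ of level $|\lambda|$, namely $\mu$ or one of its ancestors. By (2.1) there are $\lesssim\#\Lambda$ such $\lambda$. Again by (2.1), the number of $\lambda$ with $k\ge1$ is at most a constant times

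$$
\sum_{k\ge1}2^{dk}\,\#\{\mu\in\Lambda:|u_\mu|\ge2^{\gamma k}\eta\}\le\|\mathbf u|_\Lambda\|_{\ell^w_\tau}^\tau\eta^{-\tau}\sum_{k\ge1}2^{(d-\gamma\tau)k},
$$

and the last series converges. ∎

### 3.3. The main result for $\mathcal A^s$

Given $\mathbf u\in\ell_2$ and $\varepsilon>0$, let $\Lambda:=\mathcal T(\varepsilon,\mathbf u)$. Let $n$ be the first of the numbers $1,2,4,\dots$ for which $\#\mathcal P(\Lambda,\varepsilon/\sqrt n)\le n$, and set

$$
\mathcal T:=\mathcal P(\Lambda,\varepsilon/\sqrt n). \tag{3.7}
$$

This construction does not involve $s$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. For every $\mathbf u\in\ell_2$ and $\varepsilon>0$, the tree (3.7) is well defined and*

$$
\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u)|_{\mathcal T}\|\lesssim\varepsilon. \tag{3.8}
$$

*If $\mathbf u\in\mathcal A^s$ with $0<s<\frac{2\gamma-d}{2d}$, then also*

$$
\#\mathcal T\lesssim\|\mathbf u\|_{\mathcal A^s}^{1/s}\varepsilon^{-1/s}+\#\mathcal J_\phi, \tag{3.9}
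$$

$$
\|\mathbf F(\mathbf u)\|_{\mathcal A^s}\lesssim1+\|\mathbf u\|_{\mathcal A^s}. \tag{3.10}
$$

*Proof.* Take any $\tau\in(d/\gamma,2)$. The number $a:=\|\mathbf u|_\Lambda\|_{\ell^w_\tau}$ is finite because $\Lambda$ is finite. By Lemma 3.2,

$$
\#\mathcal P(\Lambda,\varepsilon/\sqrt m)\le C_1\big(\#\mathcal J_\phi+\#\Lambda+(a/\varepsilon)^\tau m^{\tau/2}\big),\qquad m\ge1.
$$

Since $1-\tau/2=s\tau$, the right side is at most $m$ once $m\ge2C_1(\#\mathcal J_\phi+\#\Lambda)$ and $m^{s\tau}\ge2C_1(a/\varepsilon)^\tau$. Thus $n$ exists, and

$$
\#\mathcal T\le n\lesssim\#\mathcal J_\phi+\#\Lambda+(a/\varepsilon)^{1/s}. \tag{3.11}
$$

Together with (2.3) and (2.4), this proves (3.9).

Now apply Lemma 3.1 with $\mathbf v=\mathbf u|_\Lambda$ and with $B$ the set of outer leaves of $\mathcal T$. By (2.2) and (3.5),

$$
\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u)|_{\mathcal T}\|\lesssim\varepsilon+\frac{\varepsilon}{\sqrt n}\sqrt{\#\mathcal T}\le2\varepsilon,
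$$

which is (3.8).

Finally, choose $\varepsilon=(1+\|\mathbf u\|_{\mathcal A^s})N^{-s}$ for $N=1,2,\dots$. This gives trees with $\lesssim N$ elements and error $\lesssim(1+\|\mathbf u\|_{\mathcal A^s})N^{-s}$. As $\sigma_0(\mathbf F(\mathbf u))=\|\mathbf F(\mathbf u)\|\lesssim1$, we obtain (3.10). ∎

### 3.4. The main result for ${}_t\ell^w_\tau$

Here the threshold $\eta$ is given, and the natural choice is $\Lambda=\mathcal T_\eta(\mathbf u)$. The proof works equally for any larger finite tree.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $\mathbf u\in\ell_2$, $\mathbf w=\mathbf F(\mathbf u)$, and $\eta>0$. Put $\mathcal T=\mathcal P(\Lambda,\eta)$, where $\Lambda\supset\mathcal T_\eta(\mathbf u)$ is a finite tree. Then*

$$
\tilde w_\lambda\lesssim\eta\qquad\text{for }\lambda\notin\mathcal T. \tag{3.12}
$$

*If $\mathbf u\in{}_t\ell^w_\tau$ with $d/\gamma<\tau<2$, and $\Lambda$ is chosen with $\#\Lambda\lesssim\#\mathcal T_\eta(\mathbf u)$, then also*

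$$
\#\mathcal T\lesssim\|\mathbf u\|_{{}_t\ell^w_\tau}^\tau\eta^{-\tau}+\#\mathcal J_\phi, \tag{3.13}
$$

$$
\|\mathbf F(\mathbf u)\|_{{}_t\ell^w_\tau}\lesssim1+\|\mathbf u\|_{{}_t\ell^w_\tau}. \tag{3.14}
$$

*Proof.* Fix $\lambda\notin\mathcal T$. Obtain $\mathbf v$ from $\mathbf u$ by setting to zero all $u_\mu$ with $\mu\sim\lambda$ and $|\mu|\ge|\lambda|$.

Each erased index lies in $\Gamma_\nu$ for some $\nu\sim\lambda$ with $|\nu|=|\lambda|$. By (2.1) there are boundedly many such $\nu$. Each of them influences $\lambda$, so it lies outside $\Lambda$ and has $\tilde u_\nu\le\eta$. Hence $\|\mathbf u-\mathbf v\|\lesssim\eta$.

The remaining $\mu\sim\lambda$ have $|\mu|<|\lambda|$. They satisfy $2^{-\gamma(|\lambda|-|\mu|)}|u_\mu|\le\eta$: this follows from (3.5) if $\mu\in\Lambda$, and from $|u_\mu|\le\tilde u_\mu\le\eta$ otherwise. Hence $(M\mathbf v)_\lambda\le\eta$, and Lemma 3.1 with $B=\{\lambda\}$ gives (3.12).

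Estimate (3.13) follows from Lemma 3.2, (2.5), and $|u_\mu|\le\tilde u_\mu$. To prove (3.14), let $C_2$ be the constant in (3.12). For $\theta>0$, use (3.12) and (3.13) with $\eta=\theta/C_2$ and $\Lambda=\mathcal T_\eta(\mathbf u)$ to get

$$
\theta^\tau\,\#\{\lambda:\tilde w_\lambda>\theta\}\lesssim\|\mathbf u\|_{{}_t\ell^w_\tau}^\tau+\theta^\tau\#\mathcal J_\phi.
$$

The left side vanishes unless $\theta\le\|\mathbf w\|\lesssim1$, and (3.14) follows. ∎

*Remark* 3.1. Once $\Lambda$ is known, the tree (3.7) can be found in $O(N_\varepsilon)$ operations, where $N_\varepsilon$ is the right side of (3.9), provided that the indices in (2.1) can be listed and recorded at unit cost each. Indeed, the proof of Lemma 3.2 enumerates $\mathcal P(\Lambda,\eta)$, and its count includes repetitions. Only trial values $m\ge\#(\Lambda\cup\mathcal J_\phi)$ need to be examined, and each costs $\lesssim m+N_\varepsilon^{1-\tau/2}m^{\tau/2}$. By (3.11) these values are powers of two with $m\lesssim N_\varepsilon$, so the costs sum to $O(N_\varepsilon)$.

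*Remark* 3.2. The proofs use the input only through restrictions and the moduli $|u_\mu|$. They therefore apply unchanged to entries $u_\mu\in\mathbb R^r$ with the Euclidean norm, that is, to maps of $r$ arguments as in [3, section 5.1]. Both quasi norms of $\mathbf u=(\mathbf u_1,\dots,\mathbf u_r)$ are bounded by a constant, depending also on $r$, times the sum of those of its components. For $\mathcal A^s$ one takes unions of trees, and for ${}_t\ell^w_\tau$ one uses $\tilde u_\lambda\le\sum_i\tilde u_{i,\lambda}$.

## 4. The original prediction trees

The theorems in [3] are stated for particular trees built from expansions. We now recover those statements as well, under Assumptions 1 and 2 alone. The norm bounds (3.10) and (3.14) do not refer to a tree, so only the error and cardinality estimates need attention.

### 4.1. Expansions and the thresholding tree

The *expansion* $\tilde\Lambda$ of a finite tree $\Lambda$ consists of the endpoints $\mu$ of all chains

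$$
\mu_0\sim\mu_1\sim\dots\sim\mu_k=\mu,\qquad k\ge0,\quad\mu_0\in\Lambda,\quad|\mu_i|=|\mu_0|-i.
$$

It contains $\Lambda$, and it is a tree because a chain can be prolonged by the parent of its endpoint. Along a chain,

$$
\operatorname{dist}(S_\mu,S_{\mu_0})\le\sum_{0<i<k}\operatorname{diam}S_{\mu_i}\le C_02^{-|\mu|}.
$$

The same bound holds with $\mu_0$ replaced by its ancestor of level $|\mu|$, which belongs to $\Lambda$. Each index has boundedly many indices of its own level within this distance, so

$$
\#\tilde\Lambda\lesssim\#\Lambda. \tag{4.1}
$$

This is [3, Lemma 3.1(i)], where reference is made to [5], [6].

The tree defined in [3, (3.20)–(3.23)] is exactly $\mathcal P(\Lambda,\eta)$ with $\Lambda$ the expansion of $\mathcal T_\eta(\mathbf u)$. By (4.1), Theorem 3.3 of [3] is thus a special case of Theorem 3.4 above.

### 4.2. The layered tree

Put $\alpha=2/(2\gamma-d)$ and $\varepsilon_j=2^j\varepsilon/(1+j)$ for $j\ge0$. Let $\Lambda_j=\mathcal T(\varepsilon_j,\mathbf u)$ be nested near best trees, as in [3]. They are empty for large $j$, so the layers $\Delta_j=\tilde\Lambda_j\setminus\tilde\Lambda_{j+1}$ partition $\tilde\Lambda_0$. The tree of [3, (3.11)] is

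$$
\mathcal T^*=\mathcal J_\phi\cup\bigcup_{j\ge0}\bigcup_{\mu\in\Delta_j}\{\lambda:\ \lambda\sim\mu,\ |\lambda|\le|\mu|+\alpha j\}.
$$

Its definition calls for two summations over the layers. These are essentially the ones in [3], and they are what the tree (3.7) avoids.

Let $\mathbf u\in\mathcal A^s$ with $0<s<\frac{2\gamma-d}{2d}$, so that $\alpha d<1/s$. Counting as in Lemma 3.2, we see that layer $j$ contributes $\lesssim2^{\alpha dj}\#\tilde\Lambda_j$ indices. By (4.1) and (2.4),

$$
\#\mathcal T^*\lesssim\#\mathcal J_\phi+\|\mathbf u\|_{\mathcal A^s}^{1/s}\varepsilon^{-1/s}\sum_{j\ge0}2^{(\alpha d-1/s)j}(1+j)^{1/s},
$$

which is (3.9) for $\mathcal T^*$.

For arbitrary $\mathbf u\in\ell_2$, take $\mathbf v=\mathbf u|_{\tilde\Lambda_0}$ and $B=\mathcal J\setminus\mathcal T^*$. Then $\|\mathbf u-\mathbf v\|\le\varepsilon$ and $\|\mathbf u|_{\Delta_j}\|\le\varepsilon_{j+1}$. Bounding the supremum in $(M\mathbf v)_\lambda^2$ by a sum and using (2.1), we find

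$$
\|(M\mathbf v)|_B\|^2\lesssim\sum_{j\ge0}\|\mathbf u|_{\Delta_j}\|^2\sum_{k>\alpha j}2^{(d-2\gamma)k}\lesssim\sum_{j\ge0}4^{-j}\varepsilon_{j+1}^2\lesssim\varepsilon^2.
$$

Lemma 3.1 now gives (3.8) for $\mathcal T^*$, and Theorem 3.2 of [3] follows as stated there.
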